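\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fold}{\operatorname{fold}}
\newcommand{\dist}{\operatorname{dist}}
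\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\resultnote}[2]{\noindent\textit{Proof.} Appendix~\ref{#1}.\par\noindent #2\par\smallskip}

\title{Minimax Knowledge Transfer for Conditional Flows:\\ Arbitrary and Regular Base Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional flow for a small target sample can reuse, and correct, a
representation learned from source data. Huang and Huang (2026) bound the
conditional squared Wasserstein risk of such a flow. Their target-head term is
$n_t^{-2r/(2r+d+k+1)}$ up to logarithms, where $r$ is the smoothness of the
head, $d$ the response dimension, and $k$ the dimension of the reduced context.
Under the same hypotheses we lower the dimension $d+k+1$ to $d+k$, remove the
logarithms, and pay only the smaller of the costs of freezing and adapting.
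If the base law has a density bounded above and below on a convex body, a
second estimator lowers the dimension to $k+(d-2)_+$, up to logarithms, while
still allowing misspecification and a learned correction. We prove that the
second exponent is optimal for all $r>1$, and that the first is optimal over
arbitrary bases when $d\ge2$ and $r\ge2+1/(d-1)$. The costs of the correction
and of the source representation are also optimal. In these ranges the minimax
transfer rate is therefore determined whenever the source head is not the
dominant cost.
\end{abstract}

\section{Introduction}
When few observations are available from a population of interest, a
conditional generator can borrow a summary of the covariates from a larger,
related sample. In flow matching \citep{Lipman} this is done by feeding a
source-trained encoder into a target velocity head. The encoder may be frozen,
or it may be adjusted by a correction that involves few coordinates.

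\citet{HH}, cited below as HH, analyze this scheme for an arbitrary bounded
base law and interpolation path. Their main adaptation result, Theorem~2,
bounds the conditional squared Wasserstein risk by a constant times
\begin{equation}\label{eq:HH}
 \rho_{r_t,D_t}(n_t)+\rho_{\beta_A,q}(n_t)+\lambda\delta^2+T_A(n_s)+J^{-2},
 \qquad \rho_{a,D}(n)=\Big\{\frac{\log^3(en)}{n}\Big\}^{2a/(2a+D)} .
\end{equation}
Here the head has smoothness $r_t$, and $D_t=d_t+k_t+1$ counts its state,
context and time inputs. The correction has smoothness $\beta_A$, $q$ inputs
and size $\delta$. The remaining symbols are an anchoring weight $\lambda$, a
source contribution $T_A(n_s)$ and the number $J$ of Euler steps. No amount of
source data reduces the first term. HH prove a lower bound only for generators
confined to the frozen context, so the best possible rate in their model is
left open. We show that the first term is never optimal, and that the optimal
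replacement depends on the base law.

\subsection{Main contributions}
\begin{enumerate}
\item \textbf{A faster rate under the same hypotheses.}
For every base and path, Theorem~\ref{thm:path} replaces $D_t$ by $D_t-1$ and
removes the logarithms. A single estimator attains the best of the frozen,
adaptive and target-only bounds. The source contribution improves in the same
way (Corollary~\ref{cor:source}), and the new exponent extends to Gaussian
bases (Corollary~\ref{cor:tails}).

\item \textbf{A further gain from a regular base.}
Theorem~\ref{thm:end} replaces $D_t$ by $D_t-3$, or by $D_t-2$ for scalar
responses. It rests on an oracle inequality in squared Wasserstein loss that
holds for every bounded response and every context law, and in which the
search for an encoder has an additive cost. Both features are needed for
transfer, because a fitted encoder never gives an exact model.

\item \textbf{Matching lower bounds.}
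Theorem~\ref{thm:lower} treats the target head, the correction and the source
representation. In particular, some base laws make the regression exponent
$D_t-1$ unavoidable for every estimator. Thus the two dimensions that
Wasserstein loss usually saves can be lost entirely.
\end{enumerate}
Our estimators differ from those of HH. Like theirs, they are global
minimizers with known smoothness indices. We make no computational claim and
report no experiments.

\subsection{Related literature}
\paragraph{Transfer through representations.}
The model, the residual encoder and the correctability condition are due to
HH. Our weaker form of that condition is in the spirit of task diversity
\citep{Trip}, which \citet{Cheng} use for conditional diffusion models.
Selection by code length goes back to \citet{BC}.

\paragraph{Rates for flow matching.}
For conditional flows with a Gaussian base and jointly H\"older velocities,
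\citet{HLH} obtain the dimension $d+k+1$, including for the time-integrated
loss. They prove a minimax result for a two-component mixture model. For
unconditional smooth densities and Gaussian paths, \citet{Oko} and
\citet{Fuku} fit separate networks on time blocks. In that setting \citet{GJ}
attain the minimax $W_2$ exponent; their bound has an extra dimension due to
sampled times, which repeated passes remove. Theorem~\ref{thm:path} is a
counterpart that uses no Gaussian smoothing and lets all times share a learned
encoder.

\paragraph{Minimax Wasserstein estimation.}
The saving of two dimensions is known for smooth densities on a cube
\citep{NWB}, for Brenier maps \citep{HR}, and for smooth images of a uniform
law in $W_1$ \citep{SAL}. Conditional rates in $W_1$ and H\"older integral
metrics are given by \citet{TLY}, \citet{TY} and \citet{Park}. The head
exponent in Theorem~\ref{thm:end} is the one these works suggest. What is
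added here is the $W_2^2$ oracle inequality with unknown moving supports,
misspecification and learned encoders.

\paragraph{Coulomb energy and transport.}
Our endpoint loss is a kernel score \citep{GR}. Coulomb kernels were used to
train generators by \citet{Unter}. Comparisons between Wasserstein distances
and $H^{-1}$ norms are due to \citet{Loeper}, \citet{Peyre}, \citet{Ledoux}
and \citet{CHM}. We need versions for laws with different supports and for a
true law without a density.

Section~\ref{sec:model} defines the model and the estimators, and
Section~\ref{sec:theory} states the results. The proofs are in the appendices.

\section{Model, function classes, and training procedures}\label{sec:model}
\subsection{Samples, paths, and risks}
For $j\in\{s,t\}$ we observe $n_j\ge2$ independent copies of $(X,Z)\sim P_j^0$,
and the two samples are independent. The response lies in $\R^{d_j}$ and the
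context is $Z=(Z_0,Z_c)\in[-1,1]^p\times[-1,1]^{p_{j,c}}$. An encoder is a
measurable map $h:[-1,1]^p\to[-1,1]^{d_h}$. It defines the reduced context
$H_h(z)=(h(z_0),z_c)$, of dimension $k_j=d_h+p_{j,c}$. Put $D_j=d_j+k_j+1$.
We drop the task subscript when only one task is involved.

Let $G\sim\gamma_j$ be independent of $(X,Z)$. A known path
$S_\tau=\Psi_{j,\tau}(G,X)$ is absolutely continuous, with $S_0=G$, $S_1=X$
and derivative $U_\tau$. Its velocity is
$v_j^0(S_\tau,Z,\tau)=\E(U_\tau\mid S_\tau,Z)$. For a head $g(x,w,\tau)$ define
\[
 \cE_j(g,h)=\int_0^1\E\,|g(S_\tau,H_h(Z),\tau)-v_j^0(S_\tau,Z,\tau)|^2\dd\tau .
\]
The deficiency $\cD_j(h)$ is the infimum of $\cE_j(g,h)$ over all measurable $g$.

Let $\Phi_g(x,w)$ be the time-one solution of $\dot y=g(y,w,\tau)$, $y(0)=x$.
The generated kernel is $P_{g,h}(\cdot\mid z)=\Phi_g(\cdot,H_h(z))_\#\gamma_t$,
and $P^{[J]}_{g,h}$ is its version with $J$ Euler steps. The loss is
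$\cW^2(P,P_t^0)=\E_ZW_2^2\{P(\cdot\mid Z),P_t^0(\cdot\mid Z)\}$.

\subsection{Heads, corrections, and dictionaries}
As in HH, $C^a(B)$ is the set of functions whose derivatives up to order
$\lceil a\rceil-1$ are bounded by $B$, those of top order being
$(a-\lceil a\rceil+1)$-H\"older with constant $B$. On a rectangle in $\R^m$,
every subset of $C^a(B)$ contains an $\epsilon$-net in supremum norm of
log-cardinality at most $C\epsilon^{-m/a}$ \citep{KT}. Write
\[
 \psi_{a,m}(n)=n^{-2a/(2a+m)},\qquad \ell_n=\log(en).
\]
An \emph{$n$-net} is such a net with $\epsilon^2=\psi_{a,m}(n)$. Its
log-cardinality is at most $Cn\psi_{a,m}(n)$.

Fix $r_s,r_t>1$ and $\beta_s,\beta_t,\beta_A>0$. The head class $\cG_j$
consists of the $g\in C^{r_j}(B)$ on $\R^{d_j}\times[-1,1]^{k_j}\times[0,1]$
that vanish for $x\notin[-2,2]^{d_j}$. For a fixed set $I$ of $q$ coordinates,
let $(h\oplus a)(z_0)$ be $h(z_0)+a(z_{0,I})$ clipped to $[-1,1]^{d_h}$. Define
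the approximation errors
\begin{equation}\label{eq:approx}
\begin{aligned}
 \cA_\delta(h)&=\inf\{\cE_t(g,h\oplus a):g\in\cG_t,\ a\in C^{\beta_A}(B),\ \|a\|_\infty\le\delta\},\\
 \zeta_t^2&=\inf\{\cE_t(g,h):g\in\cG_t,\ h\text{ an encoder in }C^{\beta_t}(B)\},
\end{aligned}
\end{equation}
and the source profile $\cQ_s(h)=\inf_{g\in\cG_s}\cE_s(g,h)\ge\cD_s(h)$.

A \emph{dictionary} is a finite list of encoders with code lengths $L(h)$
satisfying $\sum_he^{-L(h)}\le1$. The source dictionary is an $n_s$-net of a
declared class $\cH\subset C^{\beta_s}(B)$ of encoders, with $L$ equal to its
log-cardinality. Given a source encoder $\widehat h_s$, the target dictionary
has three groups:
\begin{enumerate}
\item the frozen encoder $\widehat h_s$;
\item the encoders $\widehat h_s\oplus a$, with $a$ in an $n_t$-net of $C^{\beta_A}(B)$;
\item an $n_t$-net of the encoders in $C^{\beta_t}(B)$.
\end{enumerate}
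A member of a group of size $M$ has code length $\log(3M)$.

\subsection{The two fitting algorithms}
Both algorithms take a sample of size $n$ and a dictionary, and return a pair
$(\widehat g,\widehat h)$. The penalty weight $\Lambda$ is a sufficiently large
constant.

For the first algorithm, let $\epsilon^2=\psi_{r,d+k}(n)$ and let $\cN$ be an
$n$-net of the time slices $\{g(\cdot,\cdot,\tau):g\in\cG,\ \tau\in[0,1]\}$.
Divide $[0,1]$ into $\lceil1/\epsilon\rceil$ equal intervals. On each interval,
let $[g]$ be an element of $\cN$ nearest to the slice of $g$ at the left
endpoint. Heads are Lipschitz in time, so $\|[g]-g\|_\infty\le C\epsilon$. The
map $g\mapsto[g]$ takes finitely many values, and we retain one $g$ for each.

\begin{algorithm}[Path fit]\label{alg:path}
Draw one base point for each observation. Minimize, over the retained heads
and the dictionary,
\[
 \frac1n\sum_{i=1}^n\int_0^1\big|[g](S_{i,\tau},H_h(Z_i),\tau)-U_{i,\tau}\big|^2\dd\tau+\frac{\Lambda L(h)}n .
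\]
\end{algorithm}

For the second algorithm, let $\mu$ be a signed measure with bounded density
on $[-2,2]^d$. Put $\widehat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}\dd\mu(x)$ and
\[
 \|\mu\|_{-1}^2=\sum_{\xi\in\Z^d\setminus\{0\}}\frac{|\widehat\mu(\xi)|^2}{|\xi|^2},\qquad
 \varphi_\mu(x)=\sum_{\xi\in\Z^d\setminus\{0\}}\frac{\widehat\mu(\xi)}{|\xi|^2}e^{\mathrm i\xi\cdot x}.
\]
We use the continuous version of $\varphi_\mu$. The Coulomb score of a law $Q$
is $\mathsf S(Q,x)=\|Q\|_{-1}^2-2\varphi_Q(x)$. Set
\[
 D^\circ=k+(d-2)_+,
\]
and choose $b=2^{-m}$ with $b\le n^{-1/(2r+D^\circ)}<2b$. Divide $[-1,1]^k$
into cubes of side $b$. On each cube let $\widetilde\Phi_g(x,\cdot)$ be the
tensor-product Lagrange interpolant of $\Phi_g(x,\cdot)$, of degree
$\lceil r\rceil-1$ in each coordinate, at equally spaced nodes. Put
$Q_{g,w}=\widetilde\Phi_g(\cdot,w)_\#\gamma$. Let $\cG^\sharp\subset\cG$ be a
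smallest set whose flow maps form a $b^r$-net of $\{\Phi_g:g\in\cG\}$.

\begin{algorithm}[Endpoint fit]\label{alg:end}
Minimize, over $\cG^\sharp$ and the dictionary,
\[
 \frac1n\sum_{i=1}^n\mathsf S(Q_{g,H_h(Z_i)},X_i)+\frac{\Lambda L(h)}n .
\]
If $n$ is below the fixed threshold of Lemma~\ref{lem:flow}, return the zero head.
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Assumptions}
\begin{assumption}[Bounded path and true flow]\label{ass:path}
For almost every $\tau$, $S_\tau\in[0,1]^{d}$ and $|U_\tau|\le B$ almost
surely. For almost every $z$, the ODE with velocity $v^0(\cdot,z,\cdot)$ has a
unique solution from $\gamma$-almost every point, and it carries $\gamma$ to
the law of $S_\tau$ given $Z=z$.
\end{assumption}

\begin{assumption}[Correctability]\label{ass:corr}
There are $\kappa,\zeta_A,\delta,\pi_s\ge0$ such that, with probability at least
$1-\pi_s$, $\cA_\delta(\widehat h_s)\le\kappa\cQ_s(\widehat h_s)+\zeta_A^2$.
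\end{assumption}

Assumption~\ref{ass:path} is Assumption~1 of HH after an affine change of
units. Once $B$ is enlarged, their comparison heads extend to members of
$\cG_j$ by Whitney's extension theorem \citep[Chapter~VI]{Stein} and a cutoff.
Their Assumption~4 then gives Assumption~\ref{ass:corr} with the smaller
quantity $\cD_s$ in place of $\cQ_s$.

Constants $c,C$ depend on the dimensions, the smoothness indices and $B$. They
do not depend on the base, the path, the context law, the sample sizes,
$\delta$ or $J$, except where stated. Define the representation cost
\[
 \mathfrak T=\min\Big[\E\cA_\delta(\widehat h_s)+\min\{\delta^2,\psi_{\beta_A,q}(n_t)\},\ \ \zeta_t^2+\psi_{\beta_t,p}(n_t)\Big].
\]

\subsection{Transfer with an arbitrary base}
\begin{theorem}[End-to-end bound for the path fit]\label{thm:path}
Suppose the target satisfies Assumption~\ref{ass:path}, and let $\widehat h_s$
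be any encoder independent of the target sample and its base draws. For every
$\delta\ge0$, Algorithm~\ref{alg:path} with the target dictionary satisfies
\[
 \E\cW^2(P^{[J]}_{\widehat g,\widehat h},P_t^0)\le C\{\psi_{r_t,D_t-1}(n_t)+\mathfrak T+J^{-2}\}.
\]
Without $J^{-2}$, the bound holds for the exact flow and for
$\E\cE_t(\widehat g,\widehat h)$.
\end{theorem}
\resultnote{app:path}{Each observation contributes to the loss at every time.
The deviation of the empirical loss can therefore be bounded one time slice at
a time, and only the entropy of a slice enters. The algorithm does not use
$\delta$.}

\begin{corollary}[The source contribution]\label{cor:source}
\leavevmode
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem~2 of HH, and with their source
encoder, the risk in Theorem~\ref{thm:path} is at most
\begin{equation}\label{eq:new}
 C\big[\psi_{r_t,D_t-1}(n_t)+\min\{\delta^2,\psi_{\beta_A,q}(n_t)\}+T_A(n_s)+J^{-2}\big].
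\end{equation}
\item[(ii)] Let $\widehat h_s$ come from Algorithm~\ref{alg:path} with the source
dictionary, and put $\zeta_s^2=\inf_{h\in\cH}\cQ_s(h)$. Under
Assumptions~\ref{ass:path} and~\ref{ass:corr},
\[
 \E\cA_\delta(\widehat h_s)\le C\kappa\{\zeta_s^2+\psi_{r_s,D_s-1}(n_s)+\psi_{\beta_s,p}(n_s)\}+\zeta_A^2+C\pi_s .
\]
\end{enumerate}
\end{corollary}
\resultnote{app:path}{Part (i) improves \eqref{eq:HH} with no additional
hypothesis. Part (ii) also removes the time dimension and the logarithms from
the source rate.}

\begin{corollary}[Unbounded states]\label{cor:tails}
Replace the two bounds in Assumption~\ref{ass:path} by
$\E\exp\{(|S_\tau|+|U_\tau|)/B\}\le2$ for almost every $\tau$. Fix $a_0\ge0$,
and let $\cG_j$ be the heads that are $B$-Lipschitz in $x$ and belong to
$C^{r_j}(BR^{a_0})$ on $\{x\in[-R,R]^{d_j}\}$ for every $R\ge1$. A truncated
form of Algorithm~\ref{alg:path} satisfies Theorem~\ref{thm:path} and
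Corollary~\ref{cor:source}(ii), with each $\psi(n)$ multiplied by a fixed power
of $\ell_n$.
\end{corollary}
\resultnote{app:path}{The tail condition holds for the Gaussian base and
linear path with a subexponential response. HH use this base in their
experiments, but their theorems exclude it.}

\subsection{Transfer with a regular base}
Call a law \emph{$K$-regular} if it has a density between $1/K$ and $K$ on
$T([0,1]^d)$ and zero elsewhere, where $T$ is a $K$-bi-Lipschitz homeomorphism
of $\R^d$. Every convex body is such an image for some $K$. The density need
not be continuous.

\begin{theorem}[End-to-end bound for the endpoint fit]\label{thm:end}
In the setting of Theorem~\ref{thm:path}, let $\gamma_t$ be $K$-regular. Then
Algorithm~\ref{alg:end} with the target dictionary satisfies
\[
 \E\cW^2(P^{[J]}_{\widehat g,\widehat h},P_t^0)\le C_K\{\psi_{r_t,D_t^\circ}(n_t)\,\ell_{n_t}^{k_t+4}+\mathfrak T+J^{-2}\},
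 \qquad D_t^\circ=k_t+(d_t-2)_+ .
\]
The bound remains true when $\cE_t(g,h)$ in \eqref{eq:approx} is replaced by
$\cW^2(P_{g,h},P_t^0)$. In that form it involves no path, and
Assumption~\ref{ass:path} is replaced by $G,X\in[0,1]^{d_t}$.
\end{theorem}
\resultnote{app:end}{At response frequency $2^j$, the variance of the score
carries a factor $4^{-j}$, while the candidate laws have entropy about
$2^{jd}b^{-k}$. Summing over $j$ gives the head term. The encoder pays
$L(h)/n_t$ only once, because the factors $4^{-j}$ are summable.}

Both generators can be deployed as ReLU networks. By Lemma~B.2 of HH, a
H\"older function on a rectangle is within $1/n$ of a ReLU network of size
polynomial in $n$. Since $\widehat g$ is Lipschitz, replacing the fitted
H\"older functions by such networks moves each Euler endpoint by $O(1/n)$.

\subsection{Minimax lower bounds}
An \emph{experiment} consists of the two bases, the two paths and the class
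$\cH$, all known. Fix $\kappa>0$, on which constants may now depend, and let
$0\le\delta\le1$. The exact model of an experiment is the set of pairs
$(P_s^0,P_t^0)$ that satisfy Assumption~\ref{ass:path} and
\begin{equation}\label{eq:model}
 \min_{h\in\cH}\cQ_s(h)=0,\qquad \cA_\delta(h)\le\kappa\cD_s(h)\quad\text{for all }h\in\cH .
\end{equation}
The second condition is the correctability inequality of HH, with $\cH$ as the
good set. The minimax risk of an experiment is $\inf\sup\E\cW^2(\widehat P,P_t^0)$,
over all estimators based on both samples and all pairs in the model. Let
$\fM_{\rm all}$ be its supremum over experiments, and $\fM_{\rm unif}$ its
supremum over those with $\gamma_t$ uniform on $[0,1]^{d_t}$. The constant in
\eqref{eq:HH} does not depend on the base or the path, so $\fM_{\rm all}$ is the
benchmark for bounds of that kind.

\begin{theorem}[Minimax transfer rates]\label{thm:lower}
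Let $d_h\le p$ and $n_s\ge n_t$, with $n_t$ sufficiently large. Let $B$ exceed
a constant depending on the dimensions and smoothness indices. Put
$\mathfrak R=\min\{\delta^2,\psi_{\beta_A,q}(n_t)\}+\psi_{\beta_s,p}(n_s)$.
\begin{enumerate}
\item[(i)] If $d_t\ge2$ and $r_t\ge2+1/(d_t-1)$, then
\[
 c\{\psi_{r_t,D_t-1}(n_t)+\mathfrak R\}\le\fM_{\rm all}\le C\{\psi_{r_t,D_t-1}(n_t)+\mathfrak R+\psi_{r_s,D_s-1}(n_s)\}.
\]
\item[(ii)] For all $d_t\ge1$ and $r_t>1$,
\[
 c\{\psi_{r_t,D_t^\circ}(n_t)\ell_{n_t}^{-4}+\mathfrak R\}\le\fM_{\rm unif}\le C\{\psi_{r_t,D_t^\circ}(n_t)\ell_{n_t}^{k_t+4}+\mathfrak R+\psi_{r_s,D_s-1}(n_s)\}.
\]
\end{enumerate}
\end{theorem}
\resultnote{app:lower}{For (i), the base law lives on curves of length of order
one, each coiled inside a small cube. A smooth field can slide mass along a
coil by $\epsilon$ while changing the density by only $\epsilon$, and moving
mass across the turns is no cheaper. The squared transport cost is then of the
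same order as the Kullback--Leibler divergence, as in regression.}

The source-head term $\psi_{r_s,D_s-1}(n_s)$ is dominated when
$(D_s-1)/r_s\le p/\beta_s$, which is the case of a high-dimensional context. In
(i) it is also dominated when the two heads have the same dimension and
smoothness. The bounds then match up to constants in (i), and up to logarithms
in (ii). The table lists the exponent of $1/n_t$ in the target-head term.
\begin{center}
\begin{tabular}{@{}llc@{}}
\toprule
Result & Exponent & $(r,d,k)=(3,5,2)$\\
\midrule
HH, any base & $2r/(2r+d+k+1)$ & $6/14$\\
Theorem~\ref{thm:path}, any base & $2r/(2r+d+k)$ & $6/13$ (optimal)\\
Theorem~\ref{thm:end}, regular base & $2r/\{2r+(d-2)_++k\}$ & $6/11$ (optimal)\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds concern the least favorable experiment, which may depend on
the sample sizes; a particular path can allow a faster rate. We do not
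determine $\fM_{\rm all}$ when $d_t=1$ or $r_t<2+1/(d_t-1)$, and we do not show
that the source-head term is necessary when it dominates.

\appendix
\section{Regression bounds and the path fit}\label{app:path}
Write $P$ and $P_n$ for population and sample means. We use Lemma~A.3 of HH,
a consequence of Gronwall's inequality. For a bounded head that is Lipschitz in
state and time, the Euler and exact endpoints differ by at most $C/J$, and
under Assumption~\ref{ass:path}
\begin{equation}\label{eq:stab}
 \cW^2(P_{g,h},P_t^0)\le C\cE_t(g,h).
\end{equation}

\subsection{A maximal inequality and the slice-wise oracle}
\begin{lemma}\label{lem:max}
Let finitely many functions satisfy $|f_i|\le A$ and $Pf_i^2\le Av_i$, and let
$\sum_ie^{-L_i}\le1$. For $0<t\le1/2$,
\[
 \E\max_i\Big\{(P-P_n)f_i-tv_i-\frac{AL_i}{tn}\Big\}\le0 .
\]
\end{lemma}
\begin{proof}
Put $u=t/A$, so that $u|Pf_i-f_i|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
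we have $\E e^{nu(P-P_n)f_i}\le e^{nu^2Av_i}=e^{nutv_i}$. If $Y$ is the
maximum in the statement, then $\E e^{nuY}\le\sum_ie^{-L_i}\le1$. Jensen's
inequality gives $\E Y\le0$.
\end{proof}

\begin{proposition}\label{prop:path}
Under Assumption~\ref{ass:path}, Algorithm~\ref{alg:path} with a fixed
dictionary satisfies
\[
 \E\cE(\widehat g,\widehat h)\le C\min_h\Big\{\inf_{g\in\cG}\cE(g,h)+\frac{L(h)}n\Big\}+C\psi_{r,d+k}(n).
\]
\end{proposition}
\begin{proof}
For $\theta=(g,h)$ put $F_{\theta,\tau}=[g](S_\tau,H_h(Z),\tau)$ and
$V_\tau=v^0(S_\tau,Z,\tau)$. Define
\[
 f_{\theta,\tau}=|F_{\theta,\tau}-U_\tau|^2-|V_\tau-U_\tau|^2,\qquad
 e_{\theta,\tau}=\E|F_{\theta,\tau}-V_\tau|^2 .
\]
For almost every $\tau$, we have $Pf_{\theta,\tau}=e_{\theta,\tau}$,
$|f_{\theta,\tau}|\le A$ and $Pf_{\theta,\tau}^2\le Ae_{\theta,\tau}$, with
$A=16B^2$. At a fixed $\tau$ these quantities depend on $g$ only through one
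element of $\cN$. Lemma~\ref{lem:max} with $t=1/2$ therefore gives
\[
 \E\max_\theta\Big\{\tfrac12e_{\theta,\tau}-P_nf_{\theta,\tau}-\frac{2A\{L(h)+\log|\cN|\}}n\Big\}\le0 .
\]
Evaluate the maximand at $\widehat\theta$ and integrate over $\tau$. If
$\Lambda\ge2A$, then
\[
 \tfrac12\E\cE([\widehat g],\widehat h)\le
 \E\Big\{\int_0^1P_nf_{\widehat\theta,\tau}\dd\tau+\frac{\Lambda L(\widehat h)}n\Big\}+\frac{2A\log|\cN|}n .
\]
The expression in braces differs from the objective by a term that does not
depend on $\theta$. Its expectation is thus at most $\cE([g],h)+\Lambda L(h)/n$
for each fixed $(g,h)$. Finally, $\|[g]-g\|_\infty^2$ and $n^{-1}\log|\cN|$ are
both at most $C\psi_{r,d+k}(n)$.
\end{proof}

\subsection{Proofs of the transfer bounds}
\begin{proof}[Proof of Theorem~\ref{thm:path}]
Condition on $\widehat h_s$. Heads are Lipschitz in $w$, so
\begin{equation}\label{eq:perturb}
 \cE(g,h')\le2\cE(g,h)+C\|h-h'\|_\infty^2 .
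\end{equation}
We bound the minimum in Proposition~\ref{prop:path} with each group of the
dictionary. Clipping is nonexpansive, so
$\|\widehat h_s\oplus a-\widehat h_s\oplus a'\|_\infty\le\|a-a'\|_\infty$.
Taking $a'=0$ gives $2\cA_\delta(\widehat h_s)+C(\delta^2+1/n_t)$. Taking $a'$
in the net gives $2\cA_\delta(\widehat h_s)+C\psi_{\beta_A,q}(n_t)$. The third
group gives $2\zeta_t^2+C\psi_{\beta_t,p}(n_t)$. The term $1/n_t$ is smaller
than the head term. Average over $\widehat h_s$, and apply \eqref{eq:stab} and
the Euler bound to the smooth head $\widehat g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The zero head shows that $\cA_\delta\le B^2$. For (i), Assumption~4 of HH gives
$\E\cA_\delta(\widehat h_s)\le\kappa\E\cD_s(\widehat h_s)+\zeta_A^2+B^2\pi_s$.
Their Theorem~2 states that $\E\cD_s(\widehat h_s)\le CR_s(n_s)$, where $R_s$
is their source rate, and their $T_A(n_s)$ is
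$\kappa R_s(n_s)+\zeta_A^2$ plus a constant multiple of $\pi_s$. This proves
\eqref{eq:new}. For (ii), use
$\cQ_s(\widehat h_s)\le\cE_s(\widehat g_s,\widehat h_s)$ and apply
Proposition~\ref{prop:path} and \eqref{eq:perturb} to the source dictionary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
Take $R=1+10B\ell_n$. Multiply the integrand in Algorithm~\ref{alg:path} by the
indicator of $E_\tau=\{|S_\tau|+|U_\tau|\le R\}$. Build the $\epsilon$-net
$\cN$ on $x\in[-R,R]^d$, use time intervals of length at most
$\epsilon R^{-a_0}$, and take $\Lambda=CR^2$. The bound on $\log|\cN|$ grows by
a power of $R$.

Let $\bar V_\tau$ be the projection of $V_\tau$ on the ball of radius $R$. In
the definitions of $f_{\theta,\tau}$ and $e_{\theta,\tau}$, replace $V_\tau$ by
$\bar V_\tau$ and insert $\ind(E_\tau)$. Since $|g|\le C(1+|x|)$, the envelope
and variance bounds hold with $A=CR^2$. By the Markov and Jensen inequalities,
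$E_\tau^c\cup\{\bar V_\tau\ne V_\tau\}$ has probability at most $4n^{-10}$. Off
this event,
\[
 \ind(E_\tau)(\bar V_\tau-U_\tau)=\ind(|S_\tau|\le R)(V_\tau-U_\tau),
\]
and the right side has mean zero given $(S_\tau,Z)$. The Cauchy--Schwarz
inequality gives $Pf_{\theta,\tau}=e_{\theta,\tau}+O(1/n)$. It also shows that
each of $\int e_{\theta,\tau}\dd\tau$ and $\cE(g,h)$ is at most twice the other
plus $C\epsilon^2$. Proposition~\ref{prop:path} follows, with its complexity
terms multiplied by a power of $R$.

The Lipschitz constants of $g$ in $w$ and $\tau$ are at most $C(1+|x|)^{a_0}$,
and $S_\tau$ has bounded moments of every order. So does $G$, by Fatou's lemma.
Hence \eqref{eq:perturb} persists. Exact trajectories stay in the ball of
radius $C(1+|G|)$, so the Euler error is at most $C(1+|G|)^{a_0+1}/J$. The
Gronwall argument for \eqref{eq:stab} uses only the state Lipschitz constant.
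The two preceding proofs now apply.
\end{proof}

\section{Coulomb geometry and the endpoint fit}\label{app:end}
Constants in this appendix may depend on $K$. All laws are supported in
$[-2,2]^d$. Let $\fold(x)=\dist(x,2\Z)$, applied coordinatewise. This map
sends $\R^d$ onto $[0,1]^d$.

\subsection{Two comparisons with the Wasserstein distance}
\begin{lemma}[Regular laws with different supports]\label{lem:geom}
If $Q$ and $Q'$ are $K$-regular, then $W_2(Q,Q')\le C\|Q-Q'\|_{-1}$.
\end{lemma}
\begin{proof}
Put $e=\|Q-Q'\|_{-1}$ and $O=[-3,3]^d$. For Lipschitz $F$,
\begin{equation}\label{eq:dual}
 \Big|\int F\dd(Q-Q')\Big|\le Ce\|\nabla F\|_{L^2(O)} .
\end{equation}
To see this, subtract the mean of $F$ on $O$, multiply by a cutoff that is
supported in $O$ and equals one on $[-2,2]^d$, and use Parseval's identity and
the Poincar\'e inequality on $O$.

Let $\Omega=T([0,1]^d)$ be the support of $Q$, and set
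$\Pi=T\circ\fold\circ T^{-1}$. This map is Lipschitz and fixes $\Omega$. The
set $T^{-1}(O)$ meets a bounded number of unit lattice cubes, so $\Pi$ carries
Lebesgue measure on $O$ to a measure bounded by $CQ$. Define $\Omega'$ and
$\Pi'$ from $Q'$ in the same way, and put $Q''=\Pi_\#Q'$.

\step{Step 1: Move $Q'$ into $\Omega$.}
Let $u=\dist(\cdot,\Omega)$. The function $F=\min(u,u\circ\Pi')^2$ equals $u^2$
on $\Omega'$, vanishes on $\Omega$, and satisfies $|\nabla F|\le Cu\circ\Pi'$.
By \eqref{eq:dual},
\[
 \int u^2\dd Q'\le Ce\|u\circ\Pi'\|_{L^2(O)}\le Ce\Big(\int u^2\dd Q'\Big)^{1/2}.
\]
Since $|\Pi(x)-x|\le Cu(x)$, it follows that $W_2(Q',Q'')\le Ce$.

\step{Step 2: Compare $Q''$ with $Q$.}
Applying \eqref{eq:dual} to $f\circ\Pi$ gives
$\int f\dd(Q''-Q)\le C_0e\|\nabla f\|_{L^2(Q)}$ for Lipschitz $f$. We conclude
by the inequality of \citet{Peyre}, following the proof of \citet{Ledoux}. For
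bounded Lipschitz $f$, the function $f_t(x)=\inf_y\{f(y)+|x-y|^2/(2t)\}$ is
Lipschitz and satisfies $\partial_tf_t=-|\nabla f_t|^2/2$ almost everywhere.
The laws $Q_t=(1-t)^2Q+\{1-(1-t)^2\}Q''$ have densities. With
$N_t=(1-t)\|\nabla f_t\|_{L^2(Q)}$, for almost every $t$,
\[
 \frac{\mathrm d}{\mathrm dt}\int f_t\dd Q_t\le-\tfrac12N_t^2+2C_0eN_t\le2C_0^2e^2 .
\]
By Kantorovich duality,
$\frac12W_2^2(Q,Q'')=\sup_f\{\int f_1\dd Q''-\int f\dd Q\}\le2C_0^2e^2$.
\end{proof}

Fix a smooth even $\chi:\R^d\to[0,1]$ that equals one for $|\xi|\le1/2$ and
zero for $|\xi|\ge1$. Let $M_t$ be the Fourier multiplier $\chi(t\xi)$, and let
$\|\cdot\|_2$ be the $L^2$ norm over one period.

\begin{lemma}[Potentials tested against an arbitrary law]\label{lem:pot}
Let $Q,Q_*$ have densities at most $K$, and let $\nu$ be any law. Put
$\varphi=\varphi_{Q-Q_*}$, $e=\|Q-Q_*\|_{-1}$, $W=W_2(\nu,Q_*)$ and
$\varphi^t=\varphi-M_t\varphi$. For all $t>0$,
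\begin{gather}
 \|\varphi^t\|_\infty\le Ct^2,\qquad\|\varphi^t\|_2\le Cte,\qquad
 \int(\varphi^t)^2\dd\nu\le Ct^2(e^2+W^2),\label{eq:pot1}\\
 \Big|\int\varphi\dd(\nu-Q_*)\Big|\le C(eW+W^2).\label{eq:pot2}
\end{gather}
\end{lemma}
\begin{proof}
The symbol $\{\chi(\xi/2)-\chi(\xi)\}/|\xi|^2$ is smooth and compactly
supported. By scaling, $(M_{t/2}-M_t)\varphi$ is the convolution of the
periodized density of $Q-Q_*$ with a kernel of $L^1$ norm $Ct^2$, whose
gradient has $L^1$ norm $Ct$. Summing over $t,t/2,t/4,\dots$ shows that
$\varphi$ has a $C^1$ version, with $\|\varphi^t\|_\infty\le Ct^2$ and
$\|\nabla\varphi^t\|_\infty\le Ct$. Parseval's identity gives
$\|\nabla\varphi\|_2\le Ce$ and $\|\varphi^t\|_2\le Cte$.

Let $(X,Y)$ be an optimal coupling of $\nu$ and $Q_*$. Then
$|\varphi^t(X)|\le|\varphi^t(Y)|+Ct|X-Y|$. Since $Y$ has a bounded density,
this completes \eqref{eq:pot1}.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded
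on $L^2$ \citep[Chapter~I]{Stein}. The kernel of $M_t$ is a dilated Schwartz
function, so $|\nabla M_t\varphi|\le C\mathcal M|\nabla\varphi|(y)$ on the ball
of radius $t$ about $y$. Splitting $\varphi=M_t\varphi+\varphi^t$ at
$t=|x-y|$ gives
\[
 |\varphi(x)-\varphi(y)|\le C|x-y|\,\mathcal M|\nabla\varphi|(y)+C|x-y|^2 .
\]
Put $(x,y)=(X,Y)$ and use the Cauchy--Schwarz inequality. The maximal function
is evaluated only at $Y$, so \eqref{eq:pot2} follows.
\end{proof}

\subsection{Entropy at each response frequency}
\begin{lemma}\label{lem:flow}
For $n$ above a fixed threshold, the following hold.
\begin{enumerate}
\item[(a)] $\log|\cG^\sharp|\le Cb^{-d-k}$ and
$\|\widetilde\Phi_g-\Phi_g\|_\infty\le Cb^r$. Every $Q_{g,w}$ is $C$-regular
and supported in $[-2,2]^d$.
\item[(b)] For $0\le j<m$, the set $\cG^\sharp$ can be split into at most
$e^{\mathsf H_j}$ classes, where $\mathsf H_j=C2^{jd}b^{-k}\ell_n^{k+1}$, such
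that within a class $|\widehat Q_{g,w}(\xi)-\widehat Q_{g',w}(\xi)|\le4b^d/n$
for all $w$ and all $|\xi|\le2^{j+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Gronwall's inequality, $\Phi_g$ is Lipschitz and $\Phi_g(\cdot,w)$ is a
$C$-bi-Lipschitz homeomorphism of $\R^d$. Each derivative of the flow in
$(x,w)$, of order at most $\lceil r\rceil-1$, solves a linear ODE. Its
coefficients are polynomials in lower derivatives of the flow and in
derivatives of $g$ of at most the same order. Induction and Gronwall's
inequality therefore give $\Phi_g\in C^r(C)$ on $[-2,2]^d\times[-1,1]^k$. For
other $x$, $\Phi_g(x,w)=x$. This proves the entropy bound.

The interpolation operator is bounded in supremum norm, uniformly in $b$. It
reproduces Taylor polynomials in $w$, so its error is at most $Cb^r$. It also
commutes with $\nabla_x$, so
$\|\nabla_x(\widetilde\Phi_g-\Phi_g)\|_\infty\le Cb^{\min(1,r-1)}$. For small
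$b$, $\widetilde\Phi_g\circ\Phi_g^{-1}$ is thus the identity plus a
$\frac12$-Lipschitz map. Hence $\widetilde\Phi_g(\cdot,w)$ is a
$C$-bi-Lipschitz homeomorphism. It fixes the complement of $[-2,2]^d$ and so
preserves that cube. The change of variables formula gives regularity.

(b) Fix a context cube with center $w_0$ and a frequency $|\xi|\le1/b$. Then
\[
 \widehat Q_{g,w}(\xi)=\int e^{-\mathrm i\xi\cdot\Phi_g(x,w_0)}
 \exp\big[-\mathrm i\xi\cdot\{\widetilde\Phi_g(x,w)-\Phi_g(x,w_0)\}\big]\dd\gamma(x).
\]
On the cube, the argument of the second exponential is a polynomial in $w$ of
fixed degree, with modulus at most $C$. Truncate the exponential series after
$C\ell_n$ terms. This approximates $w\mapsto\widehat Q_{g,w}(\xi)$ within
$b^d/n$ by a polynomial of degree at most $C\ell_n$ that is bounded by two.
Such polynomials form a ball in a normed space of dimension at most
$C\ell_n^k$, which has a $b^d/n$-net of log-cardinality $C\ell_n^{k+1}$. There
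are at most $Cb^{-k}$ cubes and $C2^{jd}$ frequencies. Classify $g$ by its net
point for each cube and frequency.
\end{proof}

\subsection{The Wasserstein oracle inequality}
\begin{proposition}\label{prop:end}
Let $\gamma$ be $K$-regular and $G,X\in[0,1]^d$. For every law $P^0$ of $(X,Z)$
and every fixed dictionary, Algorithm~\ref{alg:end} satisfies
\[
 \E\cW^2(P_{\widehat g,\widehat h},P^0)\le C\min_h\Big\{\inf_{g\in\cG}\cW^2(P_{g,h},P^0)+\frac{L(h)}n\Big\}+C\psi_{r,D^\circ}(n)\ell_n^{k+4}.
\]
\end{proposition}
\begin{proof}
The loss is bounded, so we may assume that Lemma~\ref{lem:flow} applies. For a
candidate $\theta=(g,h)$ write $Q_\theta=Q_{g,H_h(Z)}$. Fix a candidate
$\theta_*=(g_*,h_*)$, write $Q_*=Q_{\theta_*}$, and define the following
functions of $Z$:
\[
 e_\theta=\|Q_\theta-Q_*\|_{-1},\qquad W=W_2\{P^0(\cdot\mid Z),Q_*\},\qquad
 \varphi_\theta=\varphi_{Q_\theta-Q_*}.
\]
Put $v_\theta=P(e_\theta^2+W^2)$.

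\step{Step 1: The mean score difference.}
We have
\[
 f_\theta:=\mathsf S(Q_\theta,X)-\mathsf S(Q_*,X)=\int\varphi_\theta\dd(Q_\theta+Q_*)-2\varphi_\theta(X).
\]
Its mean given $Z$ is $e_\theta^2-2\int\varphi_\theta\dd\{P^0(\cdot\mid Z)-Q_*\}$.
By \eqref{eq:pot2},
\begin{equation}\label{eq:mean}
 Pf_\theta\ge\tfrac34Pe_\theta^2-CPW^2 .
\end{equation}

\step{Step 2: Deviations at one frequency.}
Put $\Delta_j=M_{2^{-j-1}}-M_{2^{-j}}$ for $0\le j<m$ and
$\Delta_m=\mathrm{Id}-M_b$. Define $f_{\theta,j}$ like $f_\theta$, with
$\Delta_j\varphi_\theta$ in place of $\varphi_\theta$. Since
$M_1\varphi_\theta=0$, we have $f_\theta=\sum_{j=0}^mf_{\theta,j}$. By
\eqref{eq:pot1} and the density bounds on $Q_\theta$ and $Q_*$,
\[
 |f_{\theta,j}|\le C4^{-j},\qquad Pf_{\theta,j}^2\le C4^{-j}v_\theta .
\]
For $j<m$, $f_{\theta,j}$ is a sum over $0<|\xi|\le2^{j+1}$ of the terms
\[
 |\widehat Q_\theta(\xi)|^2-|\widehat Q_*(\xi)|^2-2\{\widehat Q_\theta(\xi)-\widehat Q_*(\xi)\}e^{\mathrm i\xi\cdot X},
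\]
with weights bounded by one. There are at most $Cb^{-d}$ terms. For fixed $h$,
$f_{\theta,j}$ therefore varies by at most $C/n$ as $g$ ranges over a class of
Lemma~\ref{lem:flow}(b). For $j=m$ use singleton classes. By
Lemma~\ref{lem:flow}(a), their number is at most $e^{\mathsf H_m}$, with the
same formula for $\mathsf H_m$.

For each $h$ and each class, select the member with the smallest $v_\theta$.
Apply Lemma~\ref{lem:max} to these members, with code lengths
$L(h)+\mathsf H_j$ and $t_j=1/\{8(j+1)^2\}$. This gives
\[
 \E\max_\theta\Big\{(P-P_n)f_{\theta,j}-t_jv_\theta-\frac{C4^{-j}\{L(h)+\mathsf H_j\}}{t_jn}\Big\}\le\frac Cn .
\]

\step{Step 3: Sum over frequencies.}
We have $\sum_jt_j\le1/4$, $\sum_j4^{-j}/t_j\le C$ and
$\sum_{j\le m}4^{-j}\mathsf H_j/t_j\le Cb^{-D^\circ}\ell_n^{k+4}$. Also
$b^{-D^\circ}/n\le C\psi_{r,D^\circ}(n)$. Hence, for a constant $C_1$ that does
not depend on $\Lambda$,
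\[
 \E\{(P-P_n)f_{\widehat\theta}-\tfrac14v_{\widehat\theta}-C_1L(\widehat h)/n\}\le C\psi_{r,D^\circ}(n)\ell_n^{k+4}.
\]
By the definition of the estimator,
$P_nf_{\widehat\theta}\le\Lambda\{L(h_*)-L(\widehat h)\}/n$. For
$\Lambda\ge C_1$, \eqref{eq:mean} now yields
\[
 \tfrac12\E Pe_{\widehat\theta}^2\le CPW^2+\Lambda L(h_*)/n+C\psi_{r,D^\circ}(n)\ell_n^{k+4}.
\]
Lemmas~\ref{lem:geom} and~\ref{lem:flow}(a) give
$\cW^2(P_{\widehat g,\widehat h},P^0)\le C(b^{2r}+Pe_{\widehat\theta}^2+PW^2)$.
Finally, for any $g\in\cG$ we can choose $g_*\in\cG^\sharp$ so that
$PW^2\le2\cW^2(P_{g,h_*},P^0)+Cb^{2r}$, and $b^{2r}\le\psi_{r,D^\circ}(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Since $\Phi_g$ is Lipschitz in $w$, inequality \eqref{eq:perturb} also holds
for $\cW^2(P_{g,h},P_t^0)$. Repeat the proof of Theorem~\ref{thm:path}, using
Proposition~\ref{prop:end} in place of Proposition~\ref{prop:path}. This proves
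the form that involves no path. The other form follows from \eqref{eq:stab}.
\end{proof}

\section{Proof of the minimax bounds}\label{app:lower}
The upper bounds in Theorem~\ref{thm:lower} follow from
Theorems~\ref{thm:path} and~\ref{thm:end}, with $J\ge n_t$, and from
Corollary~\ref{cor:source}(ii). Indeed $\widehat h_s\in\cH$, so
\eqref{eq:model} gives $\zeta_s=\zeta_A=\pi_s=0$.

For the lower bounds, contexts are uniform. We use Fano's method in the
following form \citep[Lemma~2.9 and Theorem~2.5]{Tsy}. For large $N$ there is
$\Theta\subset\{0,1\}^N$ with $\log|\Theta|\ge cN$ such that each ordered pair
$\theta\ne\theta'$ has at least $cN$ coordinates with $\theta_i=1$ and
$\theta_i'=0$. (Append to each Varshamov--Gilbert word its complement.) Suppose
that the data laws indexed by $\Theta$ have pairwise Kullback--Leibler
divergences at most $c'N$, for a small constant $c'$, and that their target
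kernels are $c\epsilon$-separated in $\cW$. Then the minimax risk is at least
$c\epsilon^2$.

A \emph{bump sum} of width $b$ and height $\epsilon$ on a rectangle in $\R^m$
is a function $\epsilon\sum_{i\le N}\theta_i\phi\{(\cdot-c_i)/b\}$. Here
$\phi\ge0$ is smooth with compact support and maximum one, $N\asymp b^{-m}$,
and the supports are disjoint, lie in the interior, and fill at most half of
the rectangle. We use repeatedly that a function whose derivatives of each
order $i\le\lceil a\rceil$ are at most $cb^{a-i}$ belongs to $C^a(Cc)$.

The main work is to construct paths whose true velocities are smooth.

\subsection{Two path constructions}
A \emph{randomized path} may use an independent uniform variable in addition
to $(G,X)$. Call it \emph{neutral} if its velocity is zero when $X\sim\gamma$.

\begin{lemma}[Removing the randomization]\label{lem:derand}
Let $\gamma$ have no atoms, and consider a neutral randomized path. Suppose a
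fixed function $V(X)$ is uniform on $[0,1]$ under every law in a family. Then
there is a path $\Psi_\tau(G,X)$ with the following property under each law of
the family. If the randomized path has velocity $v$, then $\Psi$ has velocity
$3v(x,3\tau-2)\ind(\tau>2/3)$. The speed bound is tripled.
\end{lemma}
\begin{proof}
From $V(X)$ construct independent variables $G'\sim\gamma$ and $\omega_1$. From
$G$ construct independent variables $G''\sim\gamma$, $\omega_2$ and $\omega_3$.
Here the $\omega_i$ are uniform. On successive thirds of $[0,1]$, run the
randomized path with inputs $(G,G',\omega_1)$, $(G',G'',\omega_2)$ and
$(G'',X,\omega_3)$. Each triple has independent components, and the first two
stages have zero velocity.
\end{proof}

In all applications $v$ is smooth and vanishes near $\tau=0$, so the new
velocity is smooth too. We multiply it by a cutoff in $x$ that equals one on
$[0,1]^d$. The continuity equation with a bounded Lipschitz velocity has a
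unique solution \citep[Section~8.1]{AGS}, so Assumption~\ref{ass:path} holds.
These operations change only constants, and we leave them implicit below.

Let $\Xi$ have independent coordinates, each the sum of a uniform variable on
$[-1,1]$ and an independent variable with a smooth, even, compactly supported
density. Let $\sigma=e^{-\omega}$, where $\omega$ is smooth and nondecreasing
on $[0,1)$, zero near $0$, and equal to $1/(1-\tau)$ near $1$. For
$X\in[0,1]^d$ with a density, the \emph{reflected path} is
\[
 S_\tau=\fold\{X+\sigma(\tau)\Xi\}.
\]
It has bounded speed. Since $\Xi$ is uniform modulo $2\Z^d$, the point $S_0$ is
uniform and independent of $X$. The conditional law of $\Xi$ given $(S_0,X)$
does not depend on the law of $X$. Sampling from it realizes $S$ as a
randomized path with uniform base.

\begin{lemma}[Velocity of the reflected path]\label{lem:reflect}
Let $X$ have density $1+f(\cdot,w)$, where $|f|\le1/2$ and $f$ is smooth, and
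even and $2$-periodic in each coordinate of $x$. Then $S_\tau$ has density
$1+\E f(x-\sigma\Xi,w)$ and velocity
\begin{equation}\label{eq:vel}
 v(x,w,\tau)=\frac{\sigma'\,\E\{\Xi f(x-\sigma\Xi,w)\}}{1+\E f(x-\sigma\Xi,w)} .
\end{equation}
In particular the path is neutral. Suppose also that $f=\partial_{x_1}F$, where
the derivatives of $F$ of each order $i\ge0$ are $O(\epsilon b^{-i})$ and
$\epsilon\le b\le1$. Then the derivatives of $v$ of order $i$ in $(x,w,\tau)$
are $O\{\epsilon b^{-i}\log^2(e/b)\}$.
\end{lemma}
\begin{proof}
Multiply the coordinates of $X+\sigma\Xi$ by independent fair signs. This does
not change $S_\tau$. It produces a process $X'+\sigma\Xi'$ on $(\R/2\Z)^d$,
where $X'$ has density $2^{-d}(1+f)$ and $\Xi'$ is an independent copy of
$\Xi$. Bayes' formula gives \eqref{eq:vel} for this process. Each component
$v_i$ is odd in $x_i$ and even in the other coordinates, so folding preserves
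the formula.

Put $l=\log(e/b)$, so that $l^2\le C/b$, and note that
$|\omega^{(i)}|\le C_i(1+\omega)^{2i}$. A derivative in $(x,w)$ costs a factor
$C/b$. If $\sigma\le b$, then $|\sigma^{(i)}|\le C_ibl^{2i}$. Direct
differentiation shows that the numerator of \eqref{eq:vel} is $O(\epsilon l^2)$
and that each time derivative of the numerator or denominator costs $Cl^2$.

If $\sigma>b$, let $p_\Xi$ be the density of $\Xi$ and put
$\Upsilon(y)=\partial_{y_1}\{yp_\Xi(y)\}$ and
$\Upsilon_\sigma=\sigma^{-d}\Upsilon(\cdot/\sigma)$. Integration by parts shows
that the numerator is $-\omega'F*\Upsilon_\sigma$. The denominator is
$1+f*(p_\Xi)_\sigma$. The time derivative of a dilated kernel is $\omega'$
times the dilation of another smooth compactly supported kernel. Here
$|\omega^{(i)}|\le C_il^{2i}$, so the same bounds hold. The denominator is at
least $1/2$, and the quotient rule completes the proof.
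\end{proof}

\subsection{Lower bounds with a uniform base}
Use the reflected path in both tasks. Every perturbation $f$ below is odd
under $x_1\mapsto1-x_1$. Thus $V(X)=|2X_1-1|$ is uniform and
Lemma~\ref{lem:derand} applies. Except in Step~4, the source response is
uniform and $\cH$ is a singleton. Condition \eqref{eq:model} then asks only
that $\cA_\delta$ vanish at that encoder. Let $h_0$ return the first $d_h$
coordinates, so that $w=H_{h_0}(Z)$ is uniform on $[-1,1]^k$.

\step{Step 1: Oscillation in the response, for $d\ge3$.}
Take $\cH=\{h_0\}$, $b=n_t^{-1/(2r+d+k-2)}$ and $\epsilon=cb^r/\log^2(e/b)$.
Let $F_\theta(x,w)$ be a bump sum on $[0,1/2]\times[0,1]^{d-1}\times[-1,1]^k$,
plus its mirror image under $x_1\mapsto1-x_1$. Extend it $2$-periodically in
$x$, oddly in $x_1$ and evenly in the other coordinates. Let the target density
be $1+f_\theta$ with $f_\theta=\partial_{x_1}F_\theta$. By
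Lemma~\ref{lem:reflect} its velocity is in $\cG_t$.

The sample divergences are at most $Cn_t\epsilon^2/b^2\le c'N$, where
$N\asymp b^{-d-k}$. The function $c(b^2/\epsilon)(f_\theta-f_{\theta'})$ is
$1$-Lipschitz in $x$. Since $W_2\ge W_1$, the separation in $\cW$ is at least
$c(b^2/\epsilon)\E_w\int(f_\theta-f_{\theta'})^2\dd x\ge c\epsilon$. This gives
the lower bound $c\psi_{r,d+k-2}(n_t)\ell_{n_t}^{-4}$.

\step{Step 2: Oscillation in the context.}
Fix a smooth $f_0\not\equiv0$ that is supported in $[1/4,3/4]$, odd about
$1/2$ and bounded by one. For $|\vartheta|\le1/2$, the density
$1+\vartheta f_0(x_1)$ has a velocity of the form
\begin{equation}\label{eq:one}
 v_*(x,\vartheta,\tau)=\frac{\vartheta\,\mathsf j(x,\tau)}{1+\vartheta\,\mathsf p(x,\tau)},
\end{equation}
where $\mathsf j,\mathsf p$ are fixed smooth functions and $|\mathsf p|\le1$.
The flow changes the law, so $\mathsf j\not\equiv0$. Two members of this family
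have divergence at most $C(\vartheta-\vartheta')^2$ and $W_1$ distance at least
$c|\vartheta-\vartheta'|$.

Let $\vartheta_\theta$ be a bump sum in $m$ context coordinates, with
$b=n^{-1/(2a+m)}$ and $\epsilon\le cb^a$. It has small $C^a$ norm, and Fano's
method gives the lower bound $c\epsilon^2$ from $n$ observations. With
$\cH=\{h_0\}$, $(a,m,n)=(r,k,n_t)$ and the head
$v_*(x,\vartheta_\theta(w),\tau)$, we obtain $c\psi_{r,k}(n_t)$. This is the
head term for $d\le2$.

\step{Step 3: The correction.}
Take $\cH=\{0\}$, $(a,m,n)=(\beta_A,q,n_t)$ and
$\epsilon=c\min(\delta,b^{\beta_A})$. Use the head $v_*(x,w_1/2,\tau)$ and the
correction $(2\vartheta_\theta(z_{0,I}),0,\dots,0)$. Then $\cA_\delta(0)=0$, and
the lower bound is $c\min\{\delta^2,\psi_{\beta_A,q}(n_t)\}$.

\step{Step 4: The source representation.}
Take $(a,m,n)=(\beta_s,p,n_s)$ and $\epsilon=cb^{\beta_s}$. Put
$h_\theta=(2\vartheta_\theta,0,\dots,0)$ and $\cH=\{h_\theta:\theta\in\Theta\}$.
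Under $\theta$, the source density is $1+\vartheta_\theta f_0$ and the target
density is $1+c_1\vartheta_\theta f_0$. Then
$\cQ_s(h_\theta)=\cA_\delta(h_\theta)=0$.

Let $\theta'\ne\theta$. The set $\{h_{\theta'}=0\}$ contains two sets of
probability at least $c$: one on which $\vartheta_\theta=0$, and one on which
$\vartheta_\theta\ge\epsilon/2$. A head composed with $h_{\theta'}$ cannot
distinguish them. By \eqref{eq:one} the true velocities on the two sets differ
by at least $\epsilon|\mathsf j|/3$, and the state density is at least $1/2$.
Hence $\cD_s(h_{\theta'})\ge c\epsilon^2$. The zero head gives
$\cA_\delta(h_{\theta'})\le Cc_1^2\epsilon^2$, so \eqref{eq:model} holds for a
small fixed $c_1$. The two samples together have divergences at most
$C(n_s+n_t)\epsilon^2\le c'N$. The lower bound is $c\psi_{\beta_s,p}(n_s)$.

The largest of these bounds is at least a constant times their sum. This
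proves (ii), and the term $\mathfrak R$ in (i).

\subsection{The coiled base}
Let $d\ge2$ and $r\ge2+1/(d-1)$. Take $\cH=\{h_0\}$ and a uniform source
response. Set
\[
 1/b=\lceil n_t^{1/(2r+d+k)}\rceil,\qquad\eta=b^{1/(d-1)},\qquad\epsilon=cb^r\le b^2\eta .
\]

\step{Step 1: The base law.}
The torus $(\R/\Z)^{d-1}$ embeds in $\R^d$ as an iterated hypersurface of
revolution. A tubular neighborhood gives a fixed smooth embedding
$\iota:(\R/\Z)^{d-1}\times[0,1]\to(0,1)^d$ whose outer face has last coordinate
one. Tile $[0,1]^d$ by the $b^{-d}$ cubes $c_i+b[0,1]^d$, and call the image of
$c_i+b\iota$ the $i$th shell. With $\alpha=(1,\eta,\dots,\eta^{d-2})$, define
the $i$th coil by
\[
 \Gamma_i(y)=c_i+b\,\iota\{(y-1)\alpha/b,\ y\},\qquad0\le y\le1 .
\]
Its derivative is $\mathrm D\iota\cdot(\alpha,b)$, which is bounded.

For $1\le y\le2$, continue $\Gamma_i$ at constant speed along a polygonal route
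in $[0,1]^d$ that ends at a common hub and avoids the interiors of all shells.
The route leaves its cube along a rescaled fixed arc and then follows the faces
of the tiling, so its length is at most $C$. After a small perturbation of the
corners, any two segments share at most one point. The map
$(i,y)\mapsto\Gamma_i(y)$ is then injective off a finite set. Let $\gamma$ be
the law of $\Gamma_i(y)$ when $i$ and $y\in[0,2]$ are independent and uniform.

Let $\vartheta_i(w)$ be bump sums on $[-1,1]^k$ of width $b$ and height
$\epsilon$, with separate bits for each $i$. There are $N\asymp b^{-d-k}$ bits
in all. The target law has density $1+\vartheta_i(w)f_0(y)$ with respect to
$\gamma$. The sample divergences are at most $Cn_t\epsilon^2\le c'N$.

\step{Step 2: A neutral path between independent base points.}
Let $(i,y)$ and $(i',y')$ be the coordinates of the two points. If $i\ne i'$,
join the two parameter intervals at the hub to form an interval of length four.
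Move at constant speed in a fair random direction, reflecting at the ends, for
a total distance of four. This leads from $(i,y)$ to $(i',y)$. Given the
unordered pair $\{i,i'\}$, position and direction remain independent and
uniform, so the mean velocity is zero. If $i=i'$, stay still. Next move from
$y$ to $y'$ by the one-dimensional reflected path, rescaled to $[0,2]$. The
image of this motion under $\Gamma$ has bounded speed and zero mean velocity.

\step{Step 3: A smooth path to the perturbed law.}
Let $\varrho\ge0$ be smooth and radial on $\R^3$, with support in
$1/4<|Y|<1/3$. Its first marginal is
$\bar\varrho(Y_1)=2\pi\int_{|Y_1|}^\infty\varrho(u)u\dd u$. This is constant and
maximal on $|Y_1|\le1/4$, and we normalize the constant to $1/2$. Let $O_\tau$
rotate the first two coordinates through a smooth angle $\varsigma(\tau)$,
equal to $\pi$ near $\tau=0$ and to $0$ at $\tau=1$.

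Given the endpoint $X=\Gamma_i(y)$, put $Y_1=y-1/2$. With probability
$1-\bar\varrho(Y_1)$ the particle stays at $X$. Otherwise draw $(Y_2,Y_3)$ with
density proportional to $\varrho(Y_1,\cdot,\cdot)$, and give the particle the
parameter $1/2+(O_\tau Y)_1$ at time $\tau$. By rotation invariance, its
density relative to $\gamma$ is $1+\vartheta_i\mathsf p$ and its flux in the
parameter is $\vartheta_i\mathsf j$, where now
\begin{align*}
 \mathsf p(y,\tau)&=\{1-\bar\varrho(Y_1)\}f_0(y)+\int\varrho(Y)f_0\{\tfrac12+(O_\tau^{-1}Y)_1\}\dd Y_2\dd Y_3,\\
 \mathsf j(y,\tau)&=-\varsigma'(\tau)\int Y_2\,\varrho(Y)f_0\{\tfrac12+(O_\tau^{-1}Y)_1\}\dd Y_2\dd Y_3 .
\end{align*}
Both functions are smooth and supported in $1/6\le y\le5/6$, and
$|\mathsf p|\le1$. Since $f_0$ is odd about $1/2$,
$\mathsf p(\cdot,0)=(1-2\bar\varrho)f_0=0$. The starting point of this motion
therefore has law $\gamma$, and we reach it from $G$ by Step~2. The
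concatenation is a neutral randomized path.

Let $V=|y-1/2|$ for $y\le1$ and $V=y/2$ for $y>1$. This variable is uniform
under every target law, so Lemma~\ref{lem:derand} applies. In the last stage,
the velocity on the support of $\gamma$ agrees with the field that equals
\[
 \mathrm D\iota(u,y)\cdot(\alpha,b)\;\frac{\vartheta_i(w)\,\mathsf j(y,\tau)}{1+\vartheta_i(w)\,\mathsf p(y,\tau)}
 \qquad\text{at }x=c_i+b\,\iota(u,y)
\]
and vanishes off the shells. This field is smooth, and its derivatives of order
$l$ are $O(\epsilon b^{-l})$. For small $c$ the velocity is thus in $\cG_t$,
and \eqref{eq:model} holds.

\step{Step 4: Transport across the turns is not cheaper.}
Fix two bit vectors and a context $w$. Put
$\Delta_i=\vartheta_i(w)-\vartheta_i'(w)$ and $\bar\Delta^2=b^d\sum_i\Delta_i^2$.
On the $i$th coil define $F(\Gamma_i(y))=\Delta_if_0(y)$ and
$\Delta(\Gamma_i(y))=|\Delta_i|$. Set both functions to zero on the routes. We
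claim that, on the support of $\gamma$,
\begin{equation}\label{eq:coil}
 |F(x)-F(x')|\le C\Delta(x)|x-x'|+C|x-x'|^2 .
\end{equation}
Suppose first that $x,x'$ are not on the same coil and that one of
$F(x),F(x')$ is nonzero. One point then lies in the part $1/4\le y\le3/4$ of a
shell, and the other lies outside the interior of that shell. So
$|x-x'|\ge cb$, and \eqref{eq:coil} follows from $|F|\le\epsilon\le b^2$.

Now let $x=\Gamma_i(y)$ and $x'=\Gamma_i(y')$ be on the same coil, and put
$t=|y-y'|/b$. Then $|F(x)-F(x')|\le C|\Delta_i||y-y'|$. Since $\iota$ is
bi-Lipschitz,
\[
 |x-x'|\ge cb\Big\{\max_{0\le l\le d-2}\dist(\eta^lt,\Z)+|y-y'|\Big\}.
\]
If $t\le1/2$, the right side is at least $c|y-y'|$, and the first term of
\eqref{eq:coil} suffices. If $t>1/2$, there are two cases. Either some
$1\le l\le d-2$ has $\eta/2<\eta^lt\le1/2$, or $\eta^{d-2}t>1/2$ and hence
$|y-y'|=\eta^{d-1}t>\eta/2$. In both cases $|x-x'|\ge cb\max(\eta,|y-y'|)$.
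Therefore
\[
 |x-x'|^2\ge cb^2\eta|y-y'|\ge c|\Delta_i||y-y'|,
\]
which proves \eqref{eq:coil}.

Let $W$ be the $W_2$ distance between the two conditional laws. Integrating
\eqref{eq:coil} against an optimal coupling gives
\[
 \tfrac12\bar\Delta^2\int f_0^2\le C\bar\Delta W+CW^2 ,
\]
so $W\ge c\bar\Delta$. For distinct elements of $\Theta$ we have
$\E_w\bar\Delta^2\ge c\epsilon^2$. Fano's method gives the lower bound
$c\epsilon^2\asymp\psi_{r,d+k}(n_t)$, which completes the proof of
Theorem~\ref{thm:lower}.\qed

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{AGS} Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\bibitem[Barron and Cover(1991)]{BC} Barron, A. and Cover, T. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\bibitem[Chafa\"i et~al.(2018)]{CHM} Chafa\"i, D., Hardy, A. and Ma\"ida, M. (2018). Concentration for Coulomb gases and Coulomb transport inequalities. \emph{J. Funct. Anal.} 275.
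\bibitem[Cheng et~al.(2025)]{Cheng} Cheng, Z., Xie, T., Zhang, S. and Zhang, C. (2025). Provable sample-efficient transfer learning conditional diffusion models via representation learning. arXiv:2502.04491.
\bibitem[Fukumizu et~al.(2025)]{Fuku} Fukumizu, K., Suzuki, T., Isobe, N., Oko, K. and Koyama, M. (2025). Flow matching achieves almost minimax optimal convergence. \emph{ICLR}.
\bibitem[Gao and Jiao(2026)]{GJ} Gao, Y. and Jiao, Y. (2026). Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225.
\bibitem[Gneiting and Raftery(2007)]{GR} Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.} 102.
\bibitem[Huang et~al.(2027)]{HLH} Huang, D., Li, T. and Huang, J. (2027). Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.
\bibitem[Huang and Huang(2026)]{HH} Huang, Y. and Huang, J. (2026). Knowledge transfer for conditional flow matching: frozen estimation and adaptation. arXiv:2611.15150.
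\bibitem[H\"utter and Rigollet(2021)]{HR} H\"utter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49.
\bibitem[Kolmogorov and Tikhomirov(1961)]{KT} Kolmogorov, A. and Tikhomirov, V. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)} 17.
\bibitem[Ledoux(2017)]{Ledoux} Ledoux, M. (2017). On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457.
\bibitem[Lipman et~al.(2023)]{Lipman} Lipman, Y., Chen, R., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. \emph{ICLR}.
\bibitem[Loeper(2006)]{Loeper} Loeper, G. (2006). Uniqueness of the solution to the Vlasov--Poisson system with bounded density. \emph{J. Math. Pures Appl.} 86.
\bibitem[Niles-Weed and Berthet(2022)]{NWB} Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50.
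\bibitem[Oko et~al.(2023)]{Oko} Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. \emph{ICML}.
\bibitem[Park et~al.(2026)]{Park} Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
\bibitem[Peyre(2018)]{Peyre} Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24.
\bibitem[Stein(1970)]{Stein} Stein, E. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\bibitem[St\'ephanovitch et~al.(2023)]{SAL} St\'ephanovitch, A., Aamari, E. and Levrard, C. (2023). Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.
\bibitem[Tang et~al.(2024)]{TLY} Tang, R., Lin, L. and Yang, Y. (2024). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.
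\bibitem[Tang and Yang(2025)]{TY} Tang, R. and Yang, Y. (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.
\bibitem[Tripuraneni et~al.(2020)]{Trip} Tripuraneni, N., Jordan, M. and Jin, C. (2020). On the theory of transfer learning: the importance of task diversity. \emph{NeurIPS}.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Unterthiner et~al.(2018)]{Unter} Unterthiner, T. et al. (2018). Coulomb GANs: provably optimal Nash equilibria via potential fields. \emph{ICLR}.
\end{thebibliography}
\end{document}
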